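\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[a4paper]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\def\ZZ{{\mathbb Z}}
\def\CH{{\mathcal H}}
\def\CT{{\mathcal T}}
\def\bN{{\mathbf N}}
\def\OPT{{\rm OPT}}

\title{On the Exponent of Minimum-Power Allocation in OFDMA Systems with $K$ Channel Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the power that meets the rate targets of $M$ users on $N$
channels is NP-hard in orthogonal frequency-division multiple access
(OFDMA). If the channels form a constant number $K$ of groups, each
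flat for every user, a known dynamic program solves the problem in
$O(MN^{2K})$ operations. We ask how large the exponent of $N$ has to
be, and answer the question for the logarithmic rate function. We work
at $B$-bit precision: the data have $B$ bits, and the allocation must
be within $2^{-B}$ of the optimum whenever the optimum is at most
$2^B$. First, we give an algorithm with running time $MN^K$, up to a
factor polynomial in $B+\log N$. It rests on the observation that, for
any $K$, a stage of the dynamic program decomposes into
nearest-neighbor problems in the plane. Next, we prove that under the
Strong Exponential Time Hypothesis (SETH) the exponent $K$ cannot be
lowered for any $K\geq2$, even at the price of an arbitrary polynomial
in $M$ and $B$. The same reduction shows that time polynomial in $M$,
$B$ and $\log N$, which is attainable for one group, is unattainable
for two unless ${\rm P}={\rm NP}$. Finally, if the number of channels
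of each user is prescribed, the exponent drops to $K-1$, and under SETH
this is optimal for every $K\geq3$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An orthogonal frequency-division multiple access (OFDMA) system gives
each channel to at most one user, who then spreads its rate over the
channels it has received. Meeting all rate targets with the least total
power is a basic problem for such systems \cite{WoChLeMu99}. Yuan,
Joung, Ho and Sun \cite{YuJoHoSu13} call it minimum-power channel
allocation (MPCA), and prove it NP-hard for the logarithmic rate
function, also when each user must get a prescribed number of
consecutive channels. Strong NP-hardness results and further
polynomial cases appear in \cite{LiDa14,Li14}.

A tractable class singled out in \cite{YuJoHoSu13} is $K$-MPCA. Here
the channels fall into $K$ groups, such as separate frequency bands,
and a user has the same gain on all channels of a group. For constant
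$K$, dynamic programming solves $K$-MPCA in $O(MN^{2K})$ operations,
where $M$ is the number of users and $N$ the number of channels. Thus
two bands cost $N^4$, and three cost $N^6$. The case $K=1$ is a
separable convex allocation problem, for which much faster methods
exist \cite{FrJo82}; see also \cite{JoYuHoSu12}. For $K\geq2$ we know
of no improvement and of no lower bound.

We therefore ask: What does a channel group really cost? The dynamic
program spends one factor $N^K$ on its states and another on the
transitions into a state. Either might be avoidable, since the power of
a user is a convex function of its channel counts and is described by
only $K+1$ numbers. We show that the second factor can be removed and
that, under a standard hypothesis, the first cannot.

The closest work outside OFDMA concerns scheduling with few job types.
For $n$ jobs of $k$ types on $m$ machines, Kouteck\'y and Zink
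\cite{KoZi20} give the analogous $mn^{2k}$ dynamic program. They prove
W[1]-hardness in $k$, and NP-hardness for four types on unrelated
machines when the multiplicities are written in binary. Conditional
lower bounds on pseudopolynomial time are known for Subset Sum
\cite{AbBrHeSh22}, multidimensional knapsack \cite{DoKuMa24}, and bin
packing \cite{BrDuWe26}. Our lower bound starts from
\cite{AbBrHeSh22}. The obstacle is that a knapsack item is taken or
left, whereas a water-filling user accepts any mixture of channels. To
obtain the exact exponent, we must force an all-or-nothing choice on
each user without spending a single group on enforcing it.

Our results are listed below. They concern the logarithmic rate
function, fixed $K$, and computation at $B$-bit precision as defined in
Section~\ref{sec:system}.

\begin{itemize}
\item We solve $K$-MPCA in time $MN^K(B+\log N)^{O(1)}$. Apart from a
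linear term, water-filling power depends on the active channels only
through their number and the product of their gains. This makes the
search for the best transition a planar problem, whatever the value of
$K$.

\item Assuming the Strong Exponential Time Hypothesis (SETH), we prove
that time $N^{K-\varepsilon}(MB)^{O(1)}$ is impossible for every
$K\geq2$ and $\varepsilon>0$. The hard instances have all gains in a
fixed interval, and $B=O(\log N)$. We also show that, unless
${\rm P}={\rm NP}$, time polynomial in $M$, $B$ and $\log N$ is
possible only for $K=1$.

\item We determine the effect of prescribing the number of channels of
each user. The exponent becomes $K-1$, and under SETH it cannot be
lowered for any $K\geq3$.
\end{itemize}

Section~\ref{sec:system} fixes the model. The algorithm is developed in
Section~\ref{sec:algorithm}, and the lower bound is the subject of
Section~\ref{sec:lower}. Section~\ref{sec:restriction} treats
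prescribed numbers of channels, and Section~\ref{sec:conclusion}
concludes. The longer proofs are given in three appendices.

\section{System Model}
\label{sec:system}

There are $M$ users and $N\geq M$ channels. Group $j$ contains
$N_j\geq0$ channels, $j=1,\dots,K$, and we put $\bN=(N_1,\dots,N_K)$.
With power $P$ on a channel of group $j$, user $m$ obtains the rate
$\log_2(1+g_{mj}P)$. Its target is $R_m$ bits, that is,
$\rho_m=R_m\ln2$ nats. The proofs measure rates in nats.

Inequalities between vectors are componentwise, and $|k|$ is the sum of
the entries of $k\in\ZZ_{\geq0}^K$. Let $p_m(k)$ be the least power with
which user $m$ meets its target when it holds $k_j$ channels of group
$j$ for each $j$. In particular, $p_m(0)=\infty$. Problem $K$-MPCA reads
as follows.

\begin{description}
\item[Input:] The group sizes $\bN$, positive gains $g_{mj}$, and
positive targets $R_m$.
\item[Output:] An allocation, that is, nonzero vectors
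$k^1,\dots,k^M\in\ZZ_{\geq0}^K$ with $\sum_m k^m\leq\bN$, whose power
$\sum_m p_m(k^m)$ attains the minimum value $\OPT$.
\end{description}

Powers are irrational in general. The bound of \cite{YuJoHoSu13} counts
operations on real numbers. To have upper and lower bounds in the same
model, we charge for bits, and use deterministic random-access machines
with logarithmic cost. An instance comes with a \emph{precision}
$B\geq1$, such that every gain and every $R_m$ is a ratio of positive
integers not exceeding $2^B$. An allocation \emph{solves} the instance
if
\begin{equation}
\label{eq:solve}
\OPT\leq2^B\quad\Longrightarrow\quad\sum_m p_m(k^m)\leq\OPT+2^{-B}.
\end{equation}
In other words, powers are resolved to $B$ bits on either side of the
binary point. One may take $B$ as large as desired. The number $K$ is
fixed, and constants in $O(\cdot)$ may depend on it.

\section{Tractability of $K$-MPCA: A Faster Algorithm}
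\label{sec:algorithm}

We begin with a formula for $p_m$. Consider one user, drop the index
$m$, and number the groups so that $g_1\geq\dots\geq g_K$. For
$r=1,\dots,K$ let $n_r(k)=k_1+\dots+k_r$. If $n_r(k)\geq1$, define
\begin{equation}
\label{eq:q}
\ell_r(k)=\frac{\rho-\sum_{j\leq r}k_j\ln g_j}{n_r(k)},\qquad
q_r(k)=n_r(k)\max\Big\{e^{\ell_r(k)},\frac1{g_r}\Big\}-\sum_{j\leq r}\frac{k_j}{g_j}.
\end{equation}

\begin{lemma}
\label{lem:formula}
For $k\neq0$ we have $p(k)=\min\{q_r(k):n_r(k)\geq1\}$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the maximum in \eqref{eq:q}. Put the nonnegative power
$\lambda-1/g_j$ on each channel of group $j\leq r$. This costs $q_r(k)$
and yields the rate $\sum_{j\leq r}k_j\ln(\lambda g_j)\geq\rho$. Hence
$p(k)\leq q_r(k)$. Conversely, the optimal powers have the water-filling
form $\max\{\lambda^*-1/g_j,0\}$. If $r$ is the last index with
$1/g_r<\lambda^*$, then $n_r(k)\geq1$ and $\lambda^*=e^{\ell_r(k)}$, so
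that $p(k)=q_r(k)$.
\end{proof}

The first term of $q_r$ is a convex, positively homogeneous function of
two affine forms in $k$. This structure survives rounding to integers.
Call $\varphi:\ZZ\to\ZZ$ convex if $\varphi(i+1)-\varphi(i)$ is
nondecreasing. Extend it to the reals by linear interpolation, and write
\[
\Phi(n,y)=n\,\varphi(y/n),\qquad n\geq1.
\]
For integers $n$ and $y$, the value $\Phi(n,y)$ is an integer.

\begin{lemma}
\label{lem:round}
For each user there are integers $\beta$, $\alpha_j$, $\gamma_j$ of
$O(B+\log N)$ bits, and convex functions
$\varphi_1,\dots,\varphi_K:\ZZ\to\ZZ$, with the following property. Let
\begin{equation}
\label{eq:qtilde}
\tilde q_r(k)=\Phi_r\Big(n_r(k),\,\beta-\sum_{j\leq r}\alpha_jk_j\Big)-\sum_{j\leq r}\gamma_jk_j,
\qquad
\tilde p(k)=\min_{r:\,n_r(k)\geq1}\tilde q_r(k).
\end{equation}
Then every allocation minimizing $\sum_m\tilde p_m(k^m)$ solves the
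instance. The integers of a user, and the value of $\varphi_r$ at an
argument of $O(B+\log N)$ bits, are computable in time
$(B+\log N)^{O(1)}$.
\end{lemma}
\begin{proof}
We sample the exponential function on a fine grid, and round the samples
so accurately that convexity is retained. The estimates are in
Appendix~\ref{sec:appa}.
\end{proof}

The next lemma is a nearest-neighbor search in the plane, with additive
weights and with $\Phi$ in the role of distance.

\begin{lemma}
\label{lem:planar}
Let $\varphi:\ZZ\to\ZZ$ be convex and computable in time $L^{O(1)}$ at
arguments of $O(L)$ bits. Suppose we are given sites $(n_a,y_a,w_a)$ and
queries $(n,y)$, $J$ objects in all, whose entries are integers of at
most $L$ bits with $n_a\geq1$ and $n\geq1$. Then
\[
\min_a\;\{w_a+\Phi(n_a+n,\,y-y_a)\},
\]
together with a minimizing site, can be found for all queries in total
time $J(L+\log J)^{O(1)}$.
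\end{lemma}
\begin{proof}
Picture the sites below a horizontal line and the queries above it. We
compute which site is nearest to each point of the line. We then move
the line upwards, and delete the resulting intervals as they cease to
matter. Appendix~\ref{sec:appb} contains the full argument.
\end{proof}

The idea behind Lemma~\ref{lem:planar} comes from computational
geometry, namely from Fortune's sweep for weighted Voronoi diagrams
\cite{Fo87} and from Voronoi diagrams for convex distances
\cite{ChDr85}. The exchange inequality in its proof is the Monge
property familiar from \cite{AgKlMoShWi87}. We give a direct proof
because we need exact integer arithmetic and cannot assume general
position. The decomposition into boxes below is the usual one for
dominance problems \cite{Be80}.

\begin{theorem}
\label{theo:upper}
For every fixed $K$, $K$-MPCA can be solved at precision $B$ in time
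$MN^K(B+\log N)^{O(1)}$.
\end{theorem}
\begin{proof}
We evaluate the recursion of \cite{YuJoHoSu13} with the costs of
Lemma~\ref{lem:round}. Let $\CH_0=\{0\}$ and $c_0(0)=0$. For $m\geq1$
let $\CH_m=\{h\in\ZZ^K:0\leq h\leq\bN,\ |h|\geq m\}$, and for
$h\in\CH_m$ let
\begin{equation}
\label{eq:dp}
c_m(h)=\min\{c_{m-1}(h')+\tilde p_m(h-h'):\ h'\in\CH_{m-1},\ h'\leq h,\ h'\neq h\}.
\end{equation}
Thus $c_m(h)$ is the least cost of giving exactly the channels $h$ to the
first $m$ users. Tracing the minimizers back from the smallest $c_M(h)$
gives the required allocation. It suffices to show that stage $m$ takes
time
\begin{equation}
\label{eq:stage}
(|\CH_{m-1}|+|\CH_m|)\,(B+\log N)^{O(1)}.
\end{equation}

Number the groups by the gains of user $m$, and treat the $K$ values of
$r$ one at a time. Write $\alpha\cdot h$ and $\gamma\cdot h$ for the
sums over $j\leq r$. By \eqref{eq:qtilde}, and leaving out the term
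$-\gamma\cdot h$, which does not involve $h'$, we have to minimize
\begin{equation}
\label{eq:transition}
c_{m-1}(h')+\gamma\cdot h'+\Phi_r\big(n_r(h)-n_r(h'),\ \beta-\alpha\cdot h+\alpha\cdot h'\big)
\end{equation}
for each $h$, subject to $h'\leq h$ and $n_r(h')<n_r(h)$.

We first remove these constraints. Let $d=\lceil\log_2(N+1)\rceil$. The
integer pairs $(i',i)$ with $0\leq i'\leq i<2^d$ are partitioned by
rectangles $X'\times X$ of two kinds. In the first kind, $X'=X$ is a
single point. In the second, called strict, $X'$ and $X$ are the lower
and upper halves of a dyadic interval. A \emph{box} consists of one
rectangle $X'_j\times X_j$ for each coordinate $j$. The pairs $(h',h)$
satisfying the constraints are partitioned by the boxes that have a
strict rectangle in at least one of the first $r$ coordinates. A state
belongs to $\prod_jX'_j$ for at most $(d+1)^K$ boxes, and the same holds
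for $\prod_jX_j$. We list these incidences and sort them by box.

Within one box, every $h'$ may be paired with every $h$. Moreover,
$\tau=\sum_{j\leq r}\max X'_j$ satisfies $n_r(h')\leq\tau<n_r(h)$.
Represent $h'$ by the site
\[
\big(2\tau-2n_r(h')+1,\ \ -2\alpha\cdot h',\ \ 2c_{m-1}(h')+2\gamma\cdot h'\big),
\]
and $h$ by the query $(2n_r(h)-2\tau-1,\ 2\beta-2\alpha\cdot h)$. Both
first entries are positive. Since $\Phi_r(2n,2y)=2\Phi_r(n,y)$, the
quantity minimized in Lemma~\ref{lem:planar} is twice
\eqref{eq:transition}. We apply that lemma in each box that has both
sites and queries, and keep the best answer for each $h$. All numbers
have $(B+\log N)^{O(1)}$ bits. Summing over the boxes and over $r$ gives
\eqref{eq:stage}, and $|\CH_m|\leq(N+1)^K$ completes the proof.
\end{proof}

\begin{remark}
The dynamic program of \cite{YuJoHoSu13} works for general rate
functions. Our acceleration uses the logarithm. The identity
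$\ln(\lambda g_j)=\ln\lambda+\ln g_j$ is what reduces the $K$ channel
counts to two coordinates. $\Box$
\end{remark}

\section{Optimality of the Exponent}
\label{sec:lower}

SETH \cite{ImPa01} asserts that for every $\varepsilon>0$ there is a
clause width for which satisfiability with $v$ variables cannot be
decided in time $O(2^{(1-\varepsilon)v})$. In Subset Sum, we are given
positive integers $a_1,\dots,a_M\leq T$ and ask whether some of them add
up to $T$. We use the following result of Abboud, Bringmann, Hermelin
and Shabtay.

\begin{theorem}[\cite{AbBrHeSh22}]
\label{theo:abhs}
Assume SETH. For every $\varepsilon>0$ there is $\delta>0$ such that
Subset Sum cannot be solved in time $O(T^{1-\varepsilon}2^{\delta M})$.
\end{theorem}

Our lower bound inherits the tolerance for a mildly exponential
dependence on $M$.

\begin{theorem}
\label{theo:lower}
Assume SETH. For every $K\geq2$ and $\varepsilon>0$ there is $\delta>0$
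such that $K$-MPCA cannot be solved at precision $B$ in time
$N^{K-\varepsilon}2^{\delta M}B^{O(1)}$. This holds even for instances
with all gains between $30$ and $4000$ and with $B=O(\log N)$.
\end{theorem}
\begin{proof}
We describe the construction here and verify it in
Appendix~\ref{sec:appc}. Each number of a Subset Sum instance is cut into
$K$ digits and encoded in a vector $z$. We attach a price to the channels
of each group. For every $z$ we design a user whose power plus payment is
minimized by exactly two bundles, $(z_1,0,\dots,0)$ and
$(0,z_2,\dots,z_K)$. The prices are common to all users. The tie between
the two bundles is produced by tuning the user's water level, on which the
optimal rates depend nonlinearly. Small differences among the prices,
together with a coprimality condition on $z$, exclude all other bundles.
The total power then meets the lower bound given by the prices if and
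only if a subset of the vectors has a prescribed sum.
\end{proof}

The group sizes can be written with $O(\log N)$ bits, so one may also ask
for time polynomial in $\log N$. Here the boundary lies between one group
and two. The positive half of the next statement is classical.

\begin{corollary}
\label{cor:binary}
$1$-MPCA can be solved in time polynomial in $M$, $B$ and $\log N$. For
any $K\geq2$, such an algorithm for $K$-MPCA would imply
${\rm P}={\rm NP}$.
\end{corollary}
\begin{proof}
The function $\Phi_1$ is jointly convex, being the perspective of a
convex function. For $K=1$, therefore, $\tilde p_m(k)$ is convex in
$k\geq1$. A sum of $M$ convex functions of integer variables, subject to
a bound $N$ on the sum of the variables, can be minimized with
$(M+\log N)^{O(1)}$ evaluations and operations \cite{FrJo82}. For
$K\geq2$, the reduction in Appendix~\ref{sec:appc} decides Subset Sum in
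polynomial time, apart from polynomially many calls to $K$-MPCA in which
$M$, $B$ and $\log N$ are polynomial in the input length.
\end{proof}

\begin{remark}
Theorem~\ref{theo:lower} does not depend on the short encoding. Listing
the gains channel by channel takes time $NM(B+\log N)^{O(1)}$, which does
not affect the argument when $K\geq2$. The theorem also rules out, under
SETH, time $f(K)(MNB)^c$ with $c$ independent of $K$. It does depend on
the accuracy \eqref{eq:solve}. In the reduction, the optimum is separated
from the other values by an inverse power of $N$, and we make no claim
about approximation within a constant factor. $\Box$
\end{remark}

\section{The Exponent with a Restriction on Channel Allocation}
\label{sec:restriction}

Suppose now that the input also contains positive integers
$s_1,\dots,s_M$ of sum at most $N$, and that an allocation must satisfy
$|k^m|=s_m$ for all $m$. We call this problem \emph{sized} $K$-MPCA. The
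channels of a user need not be consecutive. For general gains, prescribed
sizes leave the problem NP-hard \cite{YuJoHoSu13}. For $K$ groups, they
are worth exactly one group.

\begin{theorem}
\label{theo:sized}
For every fixed $K$, sized $K$-MPCA can be solved at precision $B$ in
time $MN^{K-1}(B+\log N)^{O(1)}$. Under SETH, for every $K\geq3$ and
$\varepsilon>0$ there is $\delta>0$ such that it cannot be solved in time
$N^{K-1-\varepsilon}2^{\delta M}B^{O(1)}$, even if $s_m=N/M$ for all $m$.
\end{theorem}
\begin{proof}
Use recursion \eqref{eq:dp} with
$\CH_m=\{h\in\ZZ^K:0\leq h\leq\bN,\ |h|=s_1+\dots+s_m\}$. Every
transition then has $|h-h'|=s_m$, and $|\CH_m|\leq(N+1)^{K-1}$. The proof
of \eqref{eq:stage} made no use of the shape of the state sets, and the
proof of Lemma~\ref{lem:round} applies to any family of allocations. This
gives the upper bound. For the lower bound, we add a group of poor
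channels to the instances of Theorem~\ref{theo:lower}, with which every
user fills its quota. Padding with dummy channels is borrowed from
\cite{YuJoHoSu13}. The details are at the end of Appendix~\ref{sec:appc}.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We have studied how the time needed for OFDMA power minimization grows
with the number of flat channel groups. For the logarithmic rate function
and $B$-bit precision, the exponent of $N$ can be reduced from $2K$ to
$K$, and to $K-1$ if the number of channels of each user is prescribed.
Under SETH these exponents are the smallest possible, for $K\geq2$ and
$K\geq3$ respectively, among algorithms polynomial in $M$ and $B$. Thus
convexity makes the transitions of the dynamic program almost free, but
from two groups on it does not remove the cost of the states. We have not
determined whether the factor $M$ in Theorem~\ref{theo:upper} is needed,
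nor the exponent for other rate functions.

\appendix

\section{Proof of Lemma \ref{lem:round}}
\label{sec:appa}

Auxiliary notation is local to each appendix. Put
\[
S=45MN4^B,\quad Q=S^3,\quad A=B+2,\quad U=3\cdot2^B,\quad
\Gamma=2^{B+1},\quad \eta=\frac{2^{-B}}{3M}.
\]
For integers $|i|\leq AS$, let $E(i)$ be an integer within $1$ of
$Qe^{i/S}$, produced by a fixed polynomial-time routine. In this range the
first differences of $Qe^{i/S}$ are at least $Qe^{-A}/S\geq2$, and its
second differences are at least $Qe^{-A}/S^2\geq4$. Hence $E$ is
nondecreasing and convex. Extend $E$ to all of $\ZZ$ by continuing its
first and last slopes.

For a given user, let $\beta$ and $\alpha_j$ be integers within $1$ of
$S\rho$ and $S\ln g_j$, respectively. Let
$\gamma_j=\lfloor Q/g_j\rfloor$ and $\varphi_r(i)=\max\{E(i),\gamma_r\}$.
The function $\varphi_r$ is convex and nondecreasing, and the claims on
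size and computing time are clear. Since
$\varphi_r\geq\gamma_r\geq\gamma_j$ for $j\leq r$, we have
$\tilde q_r\geq0$. We show that, whenever $|k|\leq N$ and $n_r(k)\geq1$,
\begin{equation}
\label{eq:error}
\big|\min\{\tilde q_r(k)/Q,\Gamma\}-\min\{q_r(k),\Gamma\}\big|\leq\eta.
\end{equation}

The function $f(\ell)=\min\{U,\max\{e^\ell,1/g_r\}\}$ is $U$-Lipschitz.
For every integer $i$,
\begin{equation}
\label{eq:grid}
\big|\min\{\varphi_r(i)/Q,U\}-f(i/S)\big|\leq1/Q.
\end{equation}
For $|i|\leq AS$ this holds by construction. For $i<-AS$ we have
$e^{-A}<2^{-B}\leq1/g_r$, so $f(i/S)=1/g_r$ and $\varphi_r(i)$ is within
$1$ of $Q/g_r$. For $i>AS$ both terms equal $U$, because $e^A-1\geq U$.

Let $n=n_r(k)$ and $y=\beta-\sum_{j\leq r}\alpha_jk_j$. Define the two
water levels $\lambda=\max\{e^{\ell_r(k)},1/g_r\}$ and
$\tilde\lambda=\varphi_r(y/n)/Q$. Then
\begin{equation}
\label{eq:levels}
q_r(k)=\sum_{j\leq r}k_j(\lambda-1/g_j),\qquad
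\tilde q_r(k)/Q=\sum_{j\leq r}k_j(\tilde\lambda-\gamma_j/Q).
\end{equation}
We have $|y/n-S\ell_r(k)|\leq(n+1)/n\leq2$. Thus $\varphi_r(y/n)$ lies
between the values of $\varphi_r$ at two integers that are within $3$ of
$S\ell_r(k)$. By \eqref{eq:grid},
\[
|\min\{\tilde\lambda,U\}-\min\{\lambda,U\}|\leq3U/S+1/Q.
\]
Truncating the levels at $U$ in \eqref{eq:levels} changes neither of the
minima in \eqref{eq:error}, since at level $U$ a single channel already
contributes at least $U-2^B=\Gamma$. After truncation, the two sums differ
by at most $N(3U/S+2/Q)\leq5NU/S=\eta$. This proves \eqref{eq:error}. By
Lemma~\ref{lem:formula}, it holds also with $\tilde p$ and $p$ in place of
$\tilde q_r$ and $q_r$.

Now suppose $\OPT\leq2^B$. In an optimal allocation every user has
$p_m+\eta<\Gamma$, and hence $\tilde p_m/Q\leq p_m+\eta$. A minimizer of
$\sum_m\tilde p_m$ therefore has $\sum_m\tilde p_m/Q\leq\OPT+M\eta$. Its
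terms are nonnegative, so each satisfies $\tilde p_m/Q+\eta<\Gamma$, and
hence $p_m\leq\tilde p_m/Q+\eta$. Its true power is at most
$\OPT+2M\eta\leq\OPT+2^{-B}$. \qed

\section{Proof of Lemma \ref{lem:planar}}
\label{sec:appb}

All variables in this appendix are integers. Let $Y$ be the smallest
interval containing every $y_a$ and the second entry of every query. A
binary search over $Y$, or over the range of $n$, has $O(L)$ steps. We call
a computation \emph{cheap} if it takes time $(L+\log J)^{O(1)}$. A bounded
nesting of binary searches is cheap.

We need two properties of $\Phi$. First, with
$\sigma(i)=\varphi(i+1)-\varphi(i)$,
\begin{equation}
\label{eq:slope}
\Phi(n,y+1)-\Phi(n,y)=\sigma(\lfloor y/n\rfloor).
\end{equation}
In particular, $\Phi(n,\cdot)$ is convex. Second, by Jensen's inequality,
$\Phi(n,y)$ is the minimum of $\varphi(i_1)+\dots+\varphi(i_n)$ subject to
$i_1+\dots+i_n=y$. The minimum is attained by parts equal to
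$\lfloor y/n\rfloor$ or $\lceil y/n\rceil$. No two such parts have opposite
signs, so their partial sums lie between $0$ and $y$. Consequently, for
$y',y\in Y$ and $n',n\geq1$,
\begin{equation}
\label{eq:split}
\Phi(n'+n,y-y')=\min_{z\in Y}\{\Phi(n',z-y')+\Phi(n,y-z)\}.
\end{equation}

Define $f_a(z)=w_a+\Phi(n_a,z-y_a)$ and $F(z)=\min_af_a(z)$ for $z\in Y$.
The \emph{owner} of $z$ is the minimizing site of least index. By
\eqref{eq:split}, the answer to the query $(n,y)$ is
$\min_{z\in Y}\{F(z)+\Phi(n,y-z)\}$, and the owner of a minimizing $z$ is a
minimizing site.

\begin{lemma}
\label{lem:envelope}
The set $Y$ splits into fewer than $2J$ intervals $I_1<I_2<\cdots$, each
with a single owner. They can be found with $O(J\log J)$ cheap
computations.
\end{lemma}
\begin{proof}
Consider two sites $a$ and $b$. By \eqref{eq:slope}, the increment of
$f_a-f_b$ from $z$ to $z+1$ is nonnegative where the affine function
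$(z-y_a)/n_a-(z-y_b)/n_b$ is nonnegative, and nonpositive where that
function is nonpositive. So $Y$ is the union of two explicitly known
intervals with a common endpoint, on each of which $f_a-f_b$ is monotone.
The order of $a$ and $b$, with ties broken by index, therefore changes at
most twice along $Y$. Binary search locates the changes.

It follows that the sequence of owners of the maximal intervals has no
subsequence $a,b,a,b$. It is a Davenport--Schinzel sequence of order two,
and such a sequence on at most $J$ symbols has length at most $2J-1$
\cite{ShAg95}. To compute the intervals, divide the sites into two halves,
treat each half recursively, and overlay the two partitions. On each
interval of the overlay only two sites compete. After comparing them, merge
adjacent intervals with the same owner. Each of the $O(\log J)$ levels of
recursion uses $O(J)$ cheap computations.
\end{proof}

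For $n\geq1$ and $y\in Y$, put
\[
V_i(n,y)=\min_{z\in I_i}\{F(z)+\Phi(n,y-z)\}.
\]
The expression in braces is convex on $I_i$, so evaluating $V_i$ is cheap.
Say that $i$ \emph{beats} $j$ at $(n,y)$ if $(V_i(n,y),i)$ is
lexicographically smaller than $(V_j(n,y),j)$. For each query we must find
the index that beats all others.

\begin{lemma}
\label{lem:threshold}
For $i<j$ and $n\geq1$ there is a threshold
$\theta_{ij}(n)\in Y\cup\{\max Y+1\}$ such that $j$ beats $i$ at $(n,y)$
if and only if $y\geq\theta_{ij}(n)$. Computing it is cheap.
\end{lemma}
\begin{proof}
Let $y<y'$. Let $z\in I_i$ attain $V_i(n,y')$ and let $z'\in I_j$ attain
$V_j(n,y)$. Since $z<z'$, the numbers $y-z$ and $y'-z'$ lie between
$y-z'$ and $y'-z$, and the two pairs have the same sum. By convexity,
\[
\Phi(n,y-z)+\Phi(n,y'-z')\leq\Phi(n,y'-z)+\Phi(n,y-z').
\]
Adding $F(z)+F(z')$ gives
$V_i(n,y)+V_j(n,y')\leq V_i(n,y')+V_j(n,y)$. Hence $V_i-V_j$ is
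nondecreasing in $y$, and binary search finds the threshold.
\end{proof}

For $i<j<l$, say that $j$ is \emph{hidden} by $i$ and $l$ at $n$ if, for
every $y\in Y$, one of them beats $j$ at $(n,y)$. Now $j$ beats both
exactly when $\theta_{ij}(n)\leq y<\theta_{jl}(n)$. So $j$ is hidden if and
only if $\theta_{ij}(n)\geq\theta_{jl}(n)$, which is cheap to test.

\begin{lemma}
\label{lem:hidden}
If $j$ is hidden by $i$ and $l$ at $n$, then it is hidden by them at
$n+1$.
\end{lemma}
\begin{proof}
By \eqref{eq:split}, every index $b$ satisfies
$V_b(n+1,y)=\min_{y'\in Y}\{V_b(n,y')+\varphi(y-y')\}$. Given $y$, take
$y'$ attaining this minimum for $b=j$. An index that beats $j$ at $(n,y')$
then beats $j$ at $(n+1,y)$.
\end{proof}

We now sweep. Keep an ordered list of indices in a balanced search tree,
starting with all of them. For each index other than the first and the
last, keep in a priority queue its \emph{expiry}. This is the least $n$ at
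which it is hidden by its two current neighbors, or $\infty$ if there is
none up to the largest query value. By Lemma~\ref{lem:hidden}, an expiry is
found by binary search, and is cheap.

Process the queries by increasing $n$. Before answering $(n,y)$, repeat the
following as long as some expiry is at most $n$: delete that index from the
list, and recompute the expiries of its neighbors. By
Lemma~\ref{lem:hidden}, a deleted index is beaten at the current query and
at every later one. The index we are looking for is thus still in the list.

When the deletions stop, no index is hidden by its neighbors at $n$. The
thresholds of consecutive pairs therefore increase strictly along the list.
Hence the consecutive pairs in which the later index beats the earlier one
at $(n,y)$ form an initial segment. The best index is the one at which this
segment ends, or the first index if the segment is empty. A binary search
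in the tree finds it.

There are fewer than $2J$ initial expiries, fewer than $2J$ deletions, and
at most $J$ queries. Each is cheap. Together with
Lemma~\ref{lem:envelope}, this proves Lemma~\ref{lem:planar}. \qed

\section{Proof of the Lower Bounds in Theorems \ref{theo:lower} and \ref{theo:sized}}
\label{sec:appc}

Fix $K\geq2$. Call a vector $z$ of $K$ positive integers \emph{admissible}
if
\[
\gcd(z_1,z_2)=1\qquad\text{and}\qquad
1.71\leq\frac{z_1}{z_2+\dots+z_K}\leq1.74.
\]
We first pass from numbers to admissible vectors, and then from vectors to
users.

\begin{lemma}
\label{lem:vectors}
From a Subset Sum instance $a_1,\dots,a_M,T$ one can compute, in time
$(M+\log T)^{O(1)}$, admissible vectors $z^1,\dots,z^M$ and a list $\CT$ of
positive integer vectors such that the following hold.
\begin{enumerate}
\item The instance has a solution if and only if some subset of the $z^m$
adds up to a member of $\CT$.
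\item The number $H=\sum_m|z^m|$ is at most $T^{1/K}(M+\log T)^{O(1)}$.
\item Every $t\in\CT$ satisfies $t\leq\sum_mz^m$, $t_2\geq M$ and
$H\leq3KMt_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $M\geq2$. Let $D=\lfloor T^{1/K}\rfloor+1$, and write
$a_m=\sum_{j=1}^Ka_{mj}D^{j-1}$ with $0\leq a_{mj}<D$. Put
\[
E=100\lceil\log_2(MD)\rceil,\qquad\Lambda=ME,\qquad C=100M\Lambda D,
\]
and let $C_1=1.73(K-1)C$ and $C_2=\dots=C_K=C$. These are integers. We take
\[
z^m_j=C_j+\Lambda a_{mj}+b_{mj},\qquad0\leq b_{mj}<E.
\]
Since $\Lambda a_{mj}+b_{mj}<C/100$, the ratio in the definition of
admissibility lies between $1.73/1.01>1.71$ and $1.74$, however the
$b_{mj}$ are chosen.

Set $b_{mj}=0$ for $j\geq3$. Among the $E^2$ choices of $(b_{m1},b_{m2})$,
we count those for which $z^m_1$ and $z^m_2$ have a common prime factor
$p$. The primes $p\leq E$ account for at most
$\sum_{p\leq E}(E/p+1)^2\leq E^2/2+2E\ln E+E$ choices. A prime $p>E$
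divides at most one of the $E$ candidates for $z^m_1$, and each candidate
for $z^m_2$ has at most $\log_2(2C)\leq\log_2(200E)+E/50$ prime factors. The
total is at most
\[
E^2/2+E\big(2\ln E+1+\log_2(200E)+E/50\big),
\]
which is less than $E^2$ because $E\geq100$. Exhaustive search thus finds a
coprime pair.

Let $\CT$ consist of the vectors $t\leq\sum_mz^m$ of the form
$t_j=sC_j+\Lambda\sigma_j+\nu_j$, with integers
\begin{equation}
\label{eq:ranges}
1\leq s\leq M,\qquad0\leq\sigma_j<MD,\qquad0\leq\nu_j<\Lambda,
\end{equation}
for which $\sum_j\sigma_jD^{j-1}=T$. This equation determines each
$\sigma_j$ modulo $D$ from its predecessors, and determines $\sigma_K$
completely. So there are at most $M\cdot M^{K-1}\Lambda^K$ vectors to
enumerate.

A vector has at most one representation within the ranges
\eqref{eq:ranges}. Indeed, $\Lambda\sigma_2+\nu_2<C$, so $t_2$ determines
$s$, and then $t_j$ determines $\sigma_j$ and $\nu_j$. The sum of a nonempty
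subset of the $z^m$ has such a representation, in which $s$ is the size of
the subset and $\sigma_j$ is the sum of its digits $a_{mj}$. This sum
therefore lies in $\CT$ if and only if the corresponding $a_m$ add up to
$T$. This is the first claim. The other two follow from $|z^m|\leq3KC$ and
$t_2\geq C\geq M$.
\end{proof}

Let $W=100H^2\geq400$, and define the prices
\[
\pi_1=1,\qquad\pi_2=2,\qquad\pi_j=2+W^{2-j}\quad(3\leq j\leq K).
\]
They act as Lagrange multipliers for the channels, as in the relaxation of
\cite{WoChLeMu99}. Let $\xi$ be the inverse of the increasing function
$\psi(x)=x-1+e^{-x}$, $x\geq0$. Evaluating $\psi$ shows that
\begin{equation}
\label{eq:numbers}
\xi(2)>2.94,\quad\xi(3)<4,\quad\xi(4.005)<5,\quad\xi(6)>6.99,\quad\xi(6.01)<7.01.
\end{equation}
Also, $\xi'=1/(1-e^{-\xi})$ lies between $1$ and $1.1$ on $[2,\infty)$. For
$\mu\in[2,3]$, let $x(\mu)$ be the vector with entries
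$x_j=\xi(\mu\pi_j)$. Below, $1/\mu$ will be the water level of a user, and
$x_j$ its rate on a channel of group $j$.

\begin{lemma}
\label{lem:two}
Let $z$ be admissible with $|z|\leq H$, and put $u=(z_1,0,\dots,0)$ and
$v=(0,z_2,\dots,z_K)$. There is a unique $\mu\in[2,3]$ for which
$x=x(\mu)$ satisfies $x\cdot u=x\cdot v$. It can be computed to $b$ bits in
time $(b+\log H)^{O(1)}$. With $\rho=x\cdot u$, every
$k\in\ZZ_{\geq0}^K\setminus\{u,v\}$ with $|k|\leq H$ satisfies
\[
|x\cdot k-\rho|\geq W^{1-K}.
\]
\end{lemma}
\begin{proof}
Let $Z=|v|$ and $G(\mu)=x(\mu)\cdot(v-u)$. By \eqref{eq:numbers} and
admissibility,
\[
G(2)<(5-1.71\cdot2.94)Z<0,\qquad G(3)>(6.99-1.74\cdot4)Z>0,
\]
and $G'\geq(2-1.74\cdot1.1)Z>1/20$. So $G$ has a unique root. Both $\xi$
and this root can be computed by bisection. Approximate values of $G$
suffice, because any $\mu$ is within $20|G(\mu)|$ of the root.

For $j\geq2$ put $w_j=z_1k_j-(z_1-k_1)z_j$. From
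$\rho=z_1x_1=\sum_{j\geq2}z_jx_j$ we obtain
\begin{equation}
\label{eq:eliminate}
z_1(x\cdot k-\rho)=\sum_{j\geq2}w_jx_j
=x_2\sum_{j\geq2}w_j+\sum_{j\geq3}w_j(x_j-x_2).
\end{equation}
Moreover, $\sum_{j\geq2}|w_j|\leq z_1H+HZ\leq H^2$.

Suppose all $w_j$ vanish. Then $z_1k_2=(z_1-k_1)z_2$. This shows that
$0\leq z_1-k_1\leq z_1$ and, by coprimality, that $z_1$ divides $z_1-k_1$.
So $k_1=z_1$ or $k_1=0$, and the equations $w_j=0$ give $k=u$ or $k=v$,
contrary to assumption.

Hence the integers $w'_2=\sum_{j\geq2}w_j$ and $w'_j=w_j$, $j\geq3$, are
not all zero. Let $i$ be the first index with $w'_i\neq0$. We have
$x_2\geq1$, and $W^{2-j}\leq x_j-x_2\leq4W^{2-j}$ for $j\geq3$. On the right
of \eqref{eq:eliminate}, the term containing $w'_i$ thus has absolute value
at least $W^{2-i}$. The later terms together contribute at most
$4H^2W^{1-i}\leq W^{2-i}/2$. Therefore
$|x\cdot k-\rho|\geq W^{2-K}/(2H)\geq W^{1-K}$.
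\end{proof}

The \emph{user of $z$} has the gains $g_j=\mu e^{x_j}$ and a target of
$\rho$ nats. By \eqref{eq:numbers}, its gains lie between $37$ and $3400$,
and $2<\rho<4z_1$.

\begin{lemma}
\label{lem:user}
For the user of $z$, we have $p(k)+\pi\cdot k=\rho/\mu$ if $k\in\{u,v\}$,
and $p(k)+\pi\cdot k\geq\rho/\mu+W^{-2K}$ for every other
$k\in\ZZ_{\geq0}^K$ with $|k|\leq H$.
\end{lemma}
\begin{proof}
Let $\chi(d)=e^d-1-d\geq0$. A rate of $y$ nats on a channel of group $j$
needs the power $(e^y-1)/g_j$. Since $\mu\pi_j=\psi(x_j)$,
\begin{equation}
\label{eq:identity}
\mu\Big(\frac{e^y-1}{g_j}+\pi_j\Big)=e^{y-x_j}+x_j-1=y+\chi(y-x_j).
\end{equation}
Sum this over the channels $c$ of the user, and let $j(c)$ denote the group
of $c$. We get
\begin{equation}
\label{eq:excess}
\mu\big(p(k)+\pi\cdot k\big)=\rho+\min\sum_c\chi(y_c-x_{j(c)}),
\end{equation}
where the minimum is over rates $y_c\geq0$ of sum $\rho$. If
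$k\in\{u,v\}$, the rates $y_c=x_{j(c)}$ are feasible and the minimum is
zero. Otherwise, the at most $H$ deviations $y_c-x_{j(c)}$ add up to
$\rho-x\cdot k$. By Lemma~\ref{lem:two}, one of them has absolute value at
least $W^{1-K}/H$. As $\chi(d)\geq\min\{d^2,1\}/3$ and $\mu\leq3$, the
excess over $\rho/\mu$ is at least $W^{2-2K}/(9H^2)\geq W^{-2K}$.
\end{proof}

\paragraph{The instances.}
For each $t\in\CT$ we form one instance. User $m$ is the user of $z^m$,
with data $u^m$, $v^m$, $\mu_m$ and $\rho_m$. The group sizes are
\[
N_1=\sum_mz^m_1-t_1,\qquad N_j=t_j\quad(j\geq2).
\]
By Lemma~\ref{lem:vectors}, $M\leq N\leq H$ and $H=O(N^2)$. Call an
allocation \emph{perfect} if $k^m\in\{u^m,v^m\}$ for all $m$ and
$\sum_mk^m=\bN$. Given the first condition, the second says precisely that
the vectors $z^m$ of the users with $k^m=v^m$ add up to $t$. So the Subset
Sum instance has a solution if and only if one of our instances has a
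perfect allocation.

Let $P^*=\sum_m\rho_m/\mu_m-\pi\cdot\bN$, and note that $P^*\leq2H$. Every
allocation satisfies
\[
\sum_mp_m(k^m)=P^*+\pi\cdot\Big(\bN-\sum_mk^m\Big)
+\sum_m\Big(p_m(k^m)+\pi\cdot k^m-\frac{\rho_m}{\mu_m}\Big).
\]
By Lemma~\ref{lem:user}, and because all prices are at least $1$, a perfect
allocation has power $P^*$ and any other has power at least
$P^*+W^{-2K}$.

\paragraph{Rational data.}
Let $\eta=W^{-2K-1}$. Replace each gain by a rational number within a factor
$e^{\eta}$ of it, and choose rational $R_m$ with
$|R_m\ln2-\rho_m|\leq\eta$. By Lemma~\ref{lem:two} this takes time
$(\log H)^{O(1)}$ per user, and numbers of $O(\log H)$ bits suffice. The
gains remain between $30$ and $4000$. Choose a precision
$B=O(\log H)=O(\log N)$ that accommodates these numbers and satisfies
$2^{-B}\leq\eta$ and $2^B\geq4H$.

We bound the effect on a user with at most $H$ channels. The change of gains
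alters its power by a factor of at most $e^\eta$. As for the two targets,
both exceed $1$. In an optimal solution for the smaller one, some channel
therefore carries a rate $y\geq1/H$. Adding at most $\eta$ to this rate
meets the larger target. Since
\[
\frac{d}{dy}\ln(e^y-1)\leq1+\frac1y\leq2H\qquad(y\geq1/H),
\]
the power grows by a factor of at most $e^{2H\eta}$. Thus the power of every
allocation changes by a factor between $e^{-3H\eta}$ and $e^{3H\eta}$.

Suppose a perfect allocation exists. Then the rational instance has
$\OPT\leq e^{3H\eta}P^*\leq2^B$. By \eqref{eq:solve}, an allocation that
solves it has, for the original data, power at most
\[
e^{3H\eta}\big(e^{3H\eta}P^*+\eta\big)\leq P^*+24H^2\eta+2\eta<P^*+W^{-2K}.
\]
Such an allocation is perfect. We can therefore decide Subset Sum by solving
the rational instance for each $t\in\CT$ and checking whether one of the
outputs is perfect.

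\paragraph{Running time.}
We may assume $\varepsilon\leq1$. Suppose that the instances above can be
solved in time $N^{K-\varepsilon}2^{\delta M}B^{O(1)}$. Since $N\leq H$,
Lemma~\ref{lem:vectors} shows that Subset Sum is decided in time
\[
T^{1-\varepsilon/K}\,2^{\delta M}(M+\log T)^{O(1)}
=O\big(T^{1-\varepsilon/(2K)}\,2^{2\delta M}\big).
\]
For sufficiently small $\delta$, depending only on $\varepsilon$ and $K$,
this contradicts Theorem~\ref{theo:abhs}. Theorem~\ref{theo:lower} is
proved.

\paragraph{Prescribed sizes.}
To each instance add a group numbered $0$, with $MH-N$ channels on which
user $m$ has gain $\mu_m$. Prescribe $s_m=H$ for all $m$. The new instance
has $K+1$ groups and $MH$ channels, and all users have equal shares.

With $x_0=\pi_0=0$, the relations $g_0=\mu e^{x_0}$ and
$\mu\pi_0=\psi(x_0)$ hold. Hence so do \eqref{eq:identity} and
\eqref{eq:excess}, where $k$ still counts only the channels of groups
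$1,\dots,K$. Each user has $H$ channels in all, so the proof of
Lemma~\ref{lem:user} and the passage to rational data are unchanged. Every
perfect allocation extends to the prescribed sizes, because the users lack
exactly $MH-N$ channels in total. It follows that, if a perfect allocation
exists, every allocation solving the sized instance is perfect on groups
$1,\dots,K$.

The number of channels is still at most $T^{1/K}(M+\log T)^{O(1)}$. The
calculation above thus excludes the exponent $K-\varepsilon$ for sized
$(K+1)$-MPCA, for every $K\geq2$. This is the lower bound in
Theorem~\ref{theo:sized}. \qed

\end{document}
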